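# Heavy-Tailed Best-of-Both-Worlds Bandits Need Negative Regret: The Limits of FTRL with Trimmed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits whose losses have a known bound on the $(1+v)$-th raw moment, $v\in(0,1]$. Cheng, Zhou and Ji (2024) obtained best-of-both-worlds (BOBW) regret by testing for the regime, and asked whether heavy tails prevent standard online learning algorithms from adapting without such tests.

We first prove a lower bound for all algorithms. Polylogarithmic stochastic regret and $O(T^b)$ adversarial regret, $b<1$, together force the learner to beat every fixed action by $T/\mathrm{polylog}(T)$ on a simple noiseless sequence.

We then consider Follow-the-Regularized-Leader (FTRL) and Follow-the-Perturbed-Leader (FTPL) on importance-weighted losses, with any predetermined regularizers or perturbation laws. Losses may be trimmed at any history-dependent thresholds, provided that small losses of an action played with probability at least $1/2$ are kept. In this class, adversarial regret $B=o(T)$ forces regret $\Omega(K(T/B)^{1/v})$ on a noiseless stochastic instance with a constant gap. This is tight up to a factor $\log T$. The minimax regret of the class is $\Theta\big(T^{\frac1{1+v}}(K\log\frac TK)^{\frac v{1+v}}\big)$ for large $T/K$, which exceeds the unrestricted rate. Even for sub-Gaussian losses and fixed $K$, its best stochastic regret subject to $O(\sqrt T)$ adversarial regret is $\Theta(\log^{3/2}T)$.

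## 1 Introduction

In the multi-armed bandits (MAB) problem, a learner picks one of $K$ actions in each of $T$ rounds and sees only the loss of that action. The loss distributions are constant over time in the stochastic regime and arbitrary in the adversarial regime. A BOBW algorithm has near-minimax adversarial regret and polylogarithmic stochastic regret, without being told the regime.

For bounded losses there are two routes to this goal. One tests for the regime and switches algorithms when a test fails (Bubeck & Slivkins, 2012; Auer & Chiang, 2016). The other runs an adversarial algorithm that adapts by itself, such as FTRL with Tsallis entropy and a predetermined learning rate (Zimmert & Seldin, 2021).

For heavy-tailed losses, the minimax rate is $R^\star:=K^{\frac v{1+v}}T^{\frac1{1+v}}$. The algorithms HTINF (Huang et al., 2022) and uniINF (Chen et al., 2025) follow the second route after discarding large losses. Their analyses need a sign condition on the optimal action, called truncated non-negativity. Cheng et al. (2024) removed this condition using a log-barrier and the first route. They asked whether the second route survives, and suggested a log-barrier with better learning rates or trimming thresholds. Zhao et al. (2025) then obtained optimal expected rates by subtracting a bonus from each loss estimate inside FTRL.

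These upper bounds leave a basic question: *Are tests and bonuses conveniences of the analysis, or do heavy tails rule out every choice of regularizer and trimming threshold?*

We show that the obstruction is real. Our contributions are as follows.

- **A lower bound for all algorithms.** We prove a trade-off between stochastic regret, adversarial regret, and the *negative* regret earned when one action's loss changes sign (Theorem 1). It holds for expected regret against oblivious adversaries, with all parameters known. For heavy tails it is tight up to logarithms.
- **Trimmed FTRL does not adapt.** Call an algorithm *memoryless* if it chooses its action distribution from the round number and its cumulative trimmed estimates, monotonically in the latter (Definitions 1 and 2). If such an algorithm has adversarial regret $\widetilde O(R^\star)$, then it has regret $\widetilde\Omega(R^\star)$ on a noiseless stochastic instance with a constant gap. The same holds for FTRL with data-dependent regularizers of range $\widetilde O(R^\star)$ (Theorem 2).
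- **Consequences in the adversarial regime.** Memoryless algorithms lose a factor $(\log\frac TK)^{v/(1+v)}$ against $R^\star$, and this factor is exact (Theorems 3 and 4). Without their sign condition, HTINF and uniINF have linear worst-case regret (Corollary 2).
- **A way around the obstruction.** The mirror descent algorithm of Cheng et al. (2024) is not memoryless, because its learning rates increase along the way. With doubling restarts, it achieves BOBW expected regret when the optimal action is unique, using no regime test or bonus (Theorem 5).

Table 1 summarizes the results, and Appendix A discusses related work.

**Table 1:** Expected regret for large $T$. Stochastic bounds are for fixed gaps, and our stochastic upper bounds assume a unique optimal action.

| Algorithm | Tails | Adversarial | Stochastic |
|---|---|---|---|
| SAO-HT (Cheng et al., 2024) | heavy | $\widetilde O(R^\star)$ | $O(K\log K\log^4T)$ |
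| FTRL with bonus (Zhao et al., 2025) | heavy | $O(R^\star)$ | $O(K\log T)$ |
| HTINF, uniINF, fixed $K$ (**Cor. 2**) | heavy | $\Omega(T)$ | |
| Best memoryless (**Thms. 3, 4**) | heavy | $\Theta(R^\star\log^{\frac v{1+v}}\frac TK)$ | |
| Best memoryless (**Thms. 2, 4**) | heavy | $O(B)$, feasible $B=o(T)$ | $\widetilde\Theta(K(T/B)^{1/v})$ |
| Best memoryless, fixed $K$ (**Thms. 2, 4**) | $e^{-x^r}$, $r\ge1$ | $O(\sqrt T)$ | $\Theta(\log^{1+1/r}T)$ |
| **Algorithm 2** | heavy | $\widetilde O(R^\star)$ | $O(K^{1+1/v}\log^{1+2/v}T)$ |

## 2 Problem Setup

Let $K\ge2$ and $T\ge\max\{K,8\}$. Before play, the environment fixes distributions $P_{t,i}$ with means $\mu_{t,i}$. In round $t$, the algorithm chooses $w_t$ in the probability simplex $\Omega$, draws $a_t\sim w_t$, and observes an independent loss $\ell_{t,a_t}\sim P_{t,a_t}$. We normalize the scale of the losses to one.

**Assumption 1.** We have $\mathbb E[\phi(|\ell_{t,i}|)]\le1$ for all $t,i$. Here $\phi:[0,\infty)\to[0,\infty)$ is known and convex, with $\phi(0)=0$, $\phi(1)=1$ and $\phi(x)/x\to\infty$.

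*Heavy tails* means $\phi(x)=x^{1+v}$ with $v\in(0,1]$, the model of Cheng et al. (2024). We also use $\phi_r(x)=(e^{x^r}-1)/(e-1)$ for $r\ge1$. The cases $r=1$ and $r=2$ describe sub-exponential and sub-Gaussian losses.

For $M\ge1$, put $h(M):=M/\phi(M)$. This function is positive, non-increasing and tends to zero. For heavy tails, $h(M)=M^{-v}$. Convexity gives
$$\mathbb E|\ell_{t,i}|\le1,\qquad \mathbb E\big[|\ell_{t,i}|\,\mathbb I\{|\ell_{t,i}|>M\}\big]\le h(M).\tag{1}$$

The regret is $R_T:=\sum_t(\mu_{t,a_t}-\mu_{t,i^*})$, where $i^*$ minimizes $\sum_t\mu_{t,i}$. It can be negative.

- **Adversarial regime.** We write $B$ for the supremum of $\mathbb E[R_T]$ over all instances satisfying Assumption 1. The first round alone shows that $B\ge1$.
- **Stochastic regime.** The distributions do not depend on $t$. We write $\Delta_i=\mu_i-\mu_{i^*}$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

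Section 3 applies to all algorithms. Section 4 concerns the following classes.

**Definition 1 (Trimmed estimates).** Let $\theta\in(0,1]$. An algorithm uses *$\theta$-trimmed estimates* if it forms
$$\widehat\ell_{t,i}=\mathbb I\{a_t=i\}\,\tau_{t,i}(\ell_{t,i})/w_{t,i},\qquad \widehat L_t=\textstyle\sum_{s\le t}\widehat\ell_s .$$
The maps $\tau_{t,i}$ may depend on the whole history, subject to two conditions:

1. $\tau_{t,i}(x)$ lies between $0$ and $x$.
2. $\tau_{t,i}(x)=x$ whenever $|x|\le\theta$ and $w_{t,i}\ge1/2$.

This includes trimming, clipping, their one-sided versions, and leaving the losses unchanged. It excludes additive bonuses and baselines.

**Definition 2.** An algorithm with $\theta$-trimmed estimates is

- *memoryless* if $w_t=F_t(\widehat L_{t-1})$ for deterministic maps $F_t$, where $F_{t,i}(L)$ is non-increasing in $L_i$;
- *$\Gamma$-following* if, on every run with losses in $[-1,1]$, we have $1-w_{t,i}\le\Gamma/\min\{D,t\}$ whenever $D:=\min_{j\ne i}\widehat L_{t-1,j}-\widehat L_{t-1,i}$ is positive.

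*Remark 1.* FTRL plays a minimizer of $\langle x,\widehat L_{t-1}\rangle+\psi_t(x)$. With predetermined regularizers and tie-breaking, it is memoryless whatever the shape or size of $\psi_t$. Monotonicity follows by adding the optimality inequalities at two values of $L_i$. FTPL with fresh perturbations from predetermined laws is also memoryless, and predetermined forced exploration preserves the property.

*Remark 2.* FTRL with data-dependent regularizers is $\Gamma$-following if $\max_\Omega\psi_t-\min_\Omega\psi_t\le\Gamma$, as one sees by comparing $w_t$ with the leading vertex. The same holds for a log-barrier $-\sum_j\lambda_{t,j}\log x_j$ with $\sum_j\lambda_{t,j}\le\Gamma$, since optimality gives $w_{t,j}\le\lambda_{t,j}/D$ for $j\ne i$.

**Additional Notations.** We write $e_i$ for the $i$-th unit vector and $\mathbb E_t$ for expectation given the history before round $t$. In asymptotic statements, $\phi$ and $\theta$ are fixed and constants may depend on them. A tilde hides polylogarithmic factors.

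## 3 A Lower Bound for All Algorithms

### 3.1 Technical Challenges and Insights

Suppose the adversary secretly improves an action that is rarely played. If the learner misses the change, it suffers large regret. This alone does not bound the *expected* regret, because a learner that notices the change can earn negative regret. For bounded losses, importance weighting balances these two outcomes.

With unbounded losses the balance fails. Suppose an action with gap $\Delta$ is played about $m$ times in a window of $N$ rounds. Give it loss $-M$ with probability $1/\phi(M)$ in each of those rounds. This improves its total by $Nh(M)$. The learner notices with probability at most $m/\phi(M)$, and noticing is worth only $O(N\Delta)$. Its expected compensation is therefore
$$O\big(Nh(M)\cdot m\Delta/M\big),$$
which is too small once $M\gg m\Delta$. The learner must earn the difference on runs in which it sees nothing unusual.

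### 3.2 Construction Overview and Regret Lower Bound

Fix $\Delta\in(0,1]$. In the following noiseless instances, actions $2,\dots,K$ always have loss $0$.

- $\mathsf{Sto}$: action 1 always has loss $-\Delta$. Let $S$ be the expected regret on this instance, so that $S\le B$.
- $\mathsf{Rev}(n)$: action 1 has loss $-\Delta$ for $n$ rounds, then $+\Delta$ for $n$ rounds, and then $0$. Every action has total loss zero. Let $G_n:=-\mathbb E[R_T]$ be the learner's *gain* on this instance.

Define
$$G:=\max_{1\le N\le T/8}\ \min_{2N<n\le4N}G_n,$$
where $N$ and $n$ are integers. Thus the learner gains at least $G$ for every reversal time in some range $(2N,4N]$.

**Theorem 1.** *Consider any algorithm, and let $A\ge\max\{B,G\}$. For every $M\ge1$ with $h(M)\le\Delta$,*
$$S\ \ge\ \frac{(K-1)M}{18}\,\log_2\frac{T\,h(M)}{96A}.$$

**Corollary 1.** *Let $A\ge\max\{B,G\}$.*

*(a) For heavy tails, if $A\le\Delta T/192$, then*
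$$S\ \ge\ \frac{K-1}{18}\Big(\frac{T}{192A}\Big)^{1/v}.$$

*(b) Fix $K$, $\Delta$ and $b<1$, and suppose that $A=O(T^b)$. Then $S/\log T\to\infty$ for every $\phi$. For $\phi=\phi_r$, we have $S=\Omega(\log^{1+1/r}T)$.*

For fixed $K$ and $\Delta$, part (a) shows that every heavy-tailed BOBW algorithm has $G\ge T/\mathrm{polylog}(T)$. No such requirement holds for bounded losses (Remark 3). The proofs are in Appendix B.

## 4 Lower Bounds for FTRL with Trimmed Losses

### 4.1 Regret Lower Bounds

The algorithms of Definition 2 cannot earn the required gain.

**Theorem 2.** *Let $\Delta\le\theta$, and consider an algorithm with $\theta$-trimmed estimates.*

*(a) If it is memoryless, then $G\le100B$. Hence Theorem 1 and Corollary 1 hold with $A=100B$.*

*(b) If it is $\Gamma$-following, then $G_n\le4S+12\Gamma\log T$ for all $n\le T/2$. Hence they hold with $A=4B+12\Gamma\log T$.*

Since $K(T/R^\star)^{1/v}=R^\star$, a memoryless algorithm with $B=\widetilde O(R^\star)$ has $S=\widetilde\Omega(R^\star)$ for large $T$. Up to logarithms, it does no better on a noiseless stochastic instance than in the worst case.

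Memoryless algorithms also pay a price when only adversarial regret matters.

**Theorem 3.** *For every $M\ge1$, every memoryless algorithm with $\theta$-trimmed estimates satisfies*
$$B\ \ge\ \min\Big\{\frac{T\,h(M)}{5000},\ \frac{(K-1)M}{288}\log\frac{\theta}{h(M)}\Big\}.$$
*For heavy tails and $T/K$ larger than a constant depending on $v$ and $\theta$, this gives*
$$B=\Omega\Big(T^{\frac1{1+v}}\big(K\log(T/K)\big)^{\frac v{1+v}}\Big).$$

**Corollary 2.** *Fix $K$ and any $\phi$ as in Assumption 1. Then uniINF has $B=\Omega(T)$, and so does HTINF with unit scale and any tail parameter $\alpha\in(1,2]$.*

The instances behind Corollary 2 violate truncated non-negativity. The corollary thus shows that this hypothesis cannot be dropped from the published guarantees.

### 4.2 Analysis Sketch

Suppose only action 1 has nonzero losses. Then $\widehat L_t=-D_te_1$, and we call $D_t$ the *lead*. A memoryless algorithm plays the other actions with probability
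$$f_t(D_{t-1}),\qquad\text{where } f_t(D):=1-F_{t,1}(-De_1)\text{ is non-increasing.}$$

**Step 1: Gain requires early exploration.** To gain on $\mathsf{Rev}(n)$, the learner must leave action 1 while the lead is falling but still large.

**Step 2: Early exploration causes regret elsewhere.** A memoryless algorithm cannot tell a falling lead from a rising one. We average over reversal times, and over instances in which the lead starts to rise at different times. The two averages sweep the same region of the $(t,D)$ plane, which gives $G=O(B)$.

**Step 3: The log-barrier profile is forced.** Applying the argument of Section 3 at every gap $\Delta$ shows that, averaged over a window, $f_t(D)=\Omega(KM/D)$ when $h(M)$ is a large multiple of $B/T$. This is the decay produced by a log-barrier. Its integral over $D$ is $O(B)$, which yields the logarithm in Theorem 3.

Complete proofs are in Appendix C.

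## 5 Matching Upper Bounds

### 5.1 Algorithm Overview and Regret Guarantee

Fix $p\in(1,2]$ such that $\phi(x)\ge x^p/2$ for $x\ge1$. We take $p=1+v$ for heavy tails and $p=2$ for $\phi_r$. Put $\beta=1/p$ and $\gamma=1-\beta$.

Algorithm 1 uses thresholds of the kind introduced by Huang et al. (2022), raised by a floor $M$. A log-barrier keeps the update stable, and a switch $\chi$ turns on a bonus of the kind used by Zhao et al. (2025).

> **Algorithm 1** (FTRL with a threshold floor)
>
> **Input:** $M\ge1$ and $\chi\in\{0,1\}$.
>
> **Define:** $\psi_t(x)=12M\sum_i\log\frac1{Kx_i}+\frac{12}{\beta\gamma}t^\beta\big(1-\sum_ix_i^\beta\big)$.
>
> In round $t$:
> 1. Play $a_t\sim w_t=\arg\min_{x\in\Omega}\langle x,\sum_{s<t}\widetilde\ell_s\rangle+\psi_t(x)$.
> 2. Set $M_{t,i}=M+(tw_{t,i})^\beta$ and $b_{t,i}=h(M_{t,i})$.
> 3. Set $\widehat\ell_{t,i}=\mathbb I\{a_t=i,\ |\ell_{t,i}|\le M_{t,i}\}\,\ell_{t,i}/w_{t,i}$ and $\widetilde\ell_t=\widehat\ell_t-\chi b_t$.

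**Theorem 4.** *Algorithm 1 satisfies*
$$B=O\big(K^\gamma T^\beta+KM\log(eT/K)+(1-\chi)Th(M)\big).$$
*In the stochastic regime, if the optimal action is unique and $(1-\chi)h(M)\le\Delta_{\min}/2$, then*
$$\mathbb E[R_T]=O\Big(\Big(KM+\sum_{i\ne i^*}\Delta_i^{-1/(p-1)}\Big)\log T\Big).$$
*The algorithm is $\Gamma$-following with $\theta=1$ and $\Gamma=O(KM+K^\gamma T^\beta+\chi Th(M))$. For $\chi=0$ it is memoryless.*

Four choices of parameters match our lower bounds. The first three concern heavy tails.

1. Take $\chi=0$ and $M^{1+v}=T/(K\log(eT/K))$. This attains the rate of Theorem 3.
2. For a target $B_0$ between that rate and $T$, take $\chi=0$ and $M=(T/B_0)^{1/v}$. Then $B=O(B_0)$, and the stochastic regret is $O(K(T/B_0)^{1/v}\log T)$ whenever $\Delta_{\min}\ge2B_0/T$.
3. Take $\chi=1$ and $\Delta^{-1/v}\le M\le(T/K)^{1/(1+v)}$. Then $B=\widetilde O(R^\star)$ and $S=\widetilde O(KM)$, and Theorem 2(b) gives $G=\widetilde O(TM^{-v})$. So the gain demanded by Corollary 1(a) is also sufficient, up to logarithms.
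4. For $\phi_r$ and fixed $K$, take $\chi=0$ and $M=\log^{1/r}T$. Then $Th(M)\le eM$. Hence $B=O(\sqrt T)$, and the stochastic regret is $O(\log^{1+1/r}T)$ for fixed gaps.

*Remark 3.* If all losses lie in $[-1,1]$, Algorithm 1 with $p=2$, $M=1$ and $\chi=0$ never trims, and the bias terms in its analysis vanish. It then has $O(\sqrt{KT})$ adversarial regret, logarithmic stochastic regret, and $G_n=\widetilde O(\sqrt{KT})$ for all $n$. The obstruction is therefore caused by unbounded losses.

### 5.2 Mirror Descent with Increasing Learning Rates

Algorithm 2 runs Algorithm 1 of Cheng et al. (2024) in epochs, with different parameters. Its increasing learning rates contribute a negative term to the regret. They used that term to control variance, and we use it to cancel the trimming bias. Let $p=1+v$ and $g(x)=x-1-\log x$.

> **Algorithm 2** (Log-barrier mirror descent with restarts)
>
> Start with $M=(\log T)^{1/p}$. At the start of each epoch, set $w_{t,i}=1/K$, $\eta_i=1/(160M)$, $\rho_i=2K$ and $Z=0$.
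>
> In round $t$:
> 1. Play $a_t\sim w_t$ and set $\widehat\ell_{t,i}=\mathbb I\{a_t=i,\ |\ell_{t,i}|\le M\}\,\ell_{t,i}/w_{t,i}$.
> 2. Let $w_{t+1}$ minimize $\langle x,\widehat\ell_t\rangle+\sum_ig(x_i/w_{t,i})/\eta_i$ over $x\in\Omega$ with all $x_i\ge1/(KT)$.
> 3. For each $i$ with $1/w_{t+1,i}>\rho_i$, set $\rho_i=2/w_{t+1,i}$ and multiply $\eta_i$ by $e^{1/\log T}$.
> 4. Add $1-\|w_t\|_2^2$ to $Z$. If $Z>M^p/\log T$ and $M^p<T/K$, double $M$ and start a new epoch.

**Theorem 5.** *For heavy tails, Algorithm 2 has $B=O(R^\star\log T+K\log^2T)$. In the stochastic regime with a unique optimal action,*
$$\mathbb E[R_T]=O\big(K^{1+1/v}\Delta_{\min}^{-1/v}\log^{1+2/v}T\big).$$

These rates are weaker than those of Zhao et al. (2025). They show that the log-barrier route suggested by Cheng et al. (2024) succeeds when the learning rates may depend on the path in this way. Both theorems are proved in Appendix D.

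## 6 Conclusion

A heavy-tailed BOBW learner must compensate for rare losses that it has never observed, and it can do so only by beating the best action on other sequences. FTRL and FTPL with predetermined schedules and $\theta$-trimmed estimates cannot do this, however they are tuned. Bonuses can, and so can increasing learning rates with restarts.

We leave open a factor $\log T$ in the heavy-tailed trade-off for memoryless algorithms, and whether Algorithm 2 can be modified to have the optimal gap dependence.

## References

- Agarwal, Luo, Neyshabur, Schapire (2017). Corralling a band of bandit algorithms. COLT.
- Auer, Chiang (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT.
- Braverman, Mao, Schneider, Weinberg (2018). Selling to a no-regret buyer. EC.
- Bubeck, Cesa-Bianchi, Lugosi (2013). Bandits with heavy tail. IEEE Trans. Inf. Theory.
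- Bubeck, Cohen, Li (2018). Sparsity, variance and curvature in multi-armed bandits. ALT.
- Bubeck, Slivkins (2012). The best of both worlds: stochastic and adversarial bandits. COLT.
- Chen, Huang, Dai, Huang (2025). uniINF: Best-of-both-worlds algorithm for parameter-free heavy-tailed MABs. ICLR.
- Cheng, Zhou, Ji (2024). Taming heavy-tailed losses in adversarial bandits and the best-of-both-worlds setting. NeurIPS.
- Genalti, Metelli (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.
- Gofer, Mansour (2016). Lower bounds on individual sequence regret. Machine Learning.
- Guzmán, Mehta, Mortazavi (2021). Best-case lower bounds in online learning. NeurIPS.
- Hadiji, Stoltz (2023). Adaptation to the range in K-armed bandits. JMLR.
- Huang, Dai, Huang (2022). Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. ICML.
- Jin, Luo (2020). Simultaneously learning stochastic and adversarial episodic MDPs with known transition. NeurIPS.
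- Lee, Luo, Wei, Zhang (2020). Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS.
- Wei, Luo (2018). More adaptive algorithms for adversarial bandits. COLT.
- Zhao, Ito, Li (2025). Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679.
- Zimmert, Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR.

## A Related Work

**Lower Bounds in the BOBW Setting.** Auer and Chiang (2016) hide a change in one of several geometrically growing windows, and we borrow this device. Their obstruction concerns high-probability guarantees or adaptive adversaries. Ours concerns expected regret against oblivious adversaries, where bounded losses pose no obstruction.

**Lower Bounds under Heavy Tails.** Rare large losses are the basis of the lower bounds of Bubeck et al. (2013). Trade-offs between gap-dependent and worst-case regret are known when the range or moment bound is *unknown* (Hadiji & Stoltz, 2023; Genalti & Metelli, 2026). Those arguments also hide rare large values. All our instances obey one known moment bound.

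**Limits of Following the Leader.** Gofer and Mansour (2016) and Guzmán et al. (2021) show that full-information FTRL cannot have very negative regret. Our $\Gamma$-following condition is a quantitative relative of the mean-based property of Braverman et al. (2018), who also exploit a lead that is built up and then run down. To our knowledge, the necessity of negative regret and the averaging argument for arbitrary schedules are new.

**Upper Bound Techniques.** Adding a log-barrier for stability follows Bubeck et al. (2018) and Jin and Luo (2020). Increasing learning rates come from Agarwal et al. (2017) and Lee et al. (2020). The doubling and self-bounding arguments follow Wei and Luo (2018) and Zimmert and Seldin (2021).

## B Omitted Details in Section 3

For an integer $1\le N\le T/8$, let $C_j$ be the number of pulls of action $j$ in the window $W=(N,2N]$.

**Lemma 1.** *Let $M\ge1$ satisfy $h(M)\le\Delta$, and let $E$ be an event determined by the first $N$ rounds. Suppose that, on $\mathsf{Sto}$,*
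$$\Delta\sum_{j\ne1}\mathbb E[C_j\mathbb I_E]\le\frac{(K-1)M}{18}.\tag{2}$$
*Then, for every $n\in(2N,4N]$,*
$$B+S+G_n+9N\Delta\,\mathbb P(E^c)\ \ge\ Nh(M)/2.$$

*Proof.* Write $h=h(M)$. Choose $j\ne1$ with $\mathbb E[C_j\mathbb I_E]\le M/(18\Delta)$. The instances $\mathsf{Sto}$ and $\mathsf{Rev}(n)$ agree through round $2N$, so this bound also holds on $\mathsf{Rev}(n)$.

Define an instance $\mathsf{Spike}$ by modifying $\mathsf{Rev}(n)$ as follows. For $t\in W$, action $j$ has loss $-M\xi_t$, where the $\xi_t$ are independent Bernoulli variables with mean $1/\phi(M)$. Assumption 1 holds, and action $j$ is optimal with total mean loss $-Nh$.

The regret on $\mathsf{Spike}$ is the following function of the action sequence:
$$U(a_1,\dots,a_T)=\sum_t\mu^{\mathsf{Rev}(n)}_{t,a_t}+h\,(N-C_j).$$
It takes values in $[-n\Delta,\ n\Delta+Nh]$, an interval of length at most $9N\Delta$. Since $h\,\mathbb E[C_j]\le\Delta\,\mathbb E[C_j]\le S$ on $\mathsf{Rev}(n)$,
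$$\mathbb E_{\mathsf{Rev}(n)}[U]\ge-G_n+Nh-S.$$

Run the algorithm on both instances with the same internal randomness, independent of $(\xi_t)$. The two action sequences coincide unless $\xi_t=1$ in some round $t\in W$ in which the run on $\mathsf{Rev}(n)$ pulls $j$. That run is independent of $(\xi_t)$. The sequences therefore differ with probability at most
$$\mathbb P(E^c)+\frac{\mathbb E[C_j\mathbb I_E]}{\phi(M)}\le\mathbb P(E^c)+\frac h{18\Delta}.$$
Consequently,
$$B\ge\mathbb E_{\mathsf{Spike}}[U]\ge-G_n+Nh-S-9N\Delta\,\mathbb P(E^c)-Nh/2.\qquad\square$$

**Proof of Theorem 1.** Let $N$ be a power of two with $6A/h(M)<N\le T/8$. Choose $n\in(2N,4N]$ with $G_n\le G$. Then
$$B+S+G_n\le3A<Nh(M)/2.$$
By Lemma 1 with $E$ the sure event, (2) fails. The regret on $\mathsf{Sto}$ during $(N,2N]$ therefore exceeds $(K-1)M/18$.

These windows are disjoint. Since $6A/h(M)>1$, there are at least $\log_2\frac{Th(M)}{48A}-1$ of them. Summing over the windows proves the theorem. $\square$

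**Proof of Corollary 1.** For (a), take $M=(T/(192A))^{1/v}$.

For (b), every sufficiently large constant $M$ satisfies $h(M)\le\Delta$ and gives
$$\liminf_{T\to\infty}\frac S{\log_2T}\ge\frac{(K-1)M(1-b)}{18}.$$
Let $M\to\infty$. For $\phi_r$, take $M=(\frac{1-b}2\log T)^{1/r}$ and use $h(M)\ge e^{-M^r}=T^{-(1-b)/2}$. $\square$

## C Omitted Details in Section 4

Throughout this appendix, $\Delta\le\theta$.

### C.1 Bounding the Gain

On $\mathsf{Sto}$, the lead never decreases. It grows by at least $\Delta$ whenever $a_t=1$ and $w_{t,1}\ge1/2$. Let $X_n$ count the other rounds among the first $n$. Round $t$ is counted with conditional probability at most $2(1-w_{t,1})$. Hence
$$D_n\ge\Delta(n-X_n),\qquad\Delta\,\mathbb E[X_n]\le2S.\tag{3}$$

**Lemma 2.** *For $n<t\le2n\le T$, put $k_t=2n+1-t$. Suppose there are deterministic numbers $q_t\ge0$ such that, on $\mathsf{Rev}(n)$,*
$$D_{t-1}\ge\Delta k_t/2\quad\Longrightarrow\quad1-w_{t,1}\le q_t.$$
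*Then $G_n\le4S+3\Delta Q$, where $Q=\sum_{t=n+1}^{2n}q_t$.*

*Proof.* Let $\sigma$ be the first $t\in(n,2n]$ with $D_{t-1}<\Delta k_t/2$. If there is none, set $\sigma=2n+1$ and $k_\sigma=0$. The event $\{t<\sigma\}$ is determined before round $t$.

Put $Y_t=\mathbb I\{a_t=1\}(1/w_{t,1}-1)$ and $Y=\sum_{n<t<\sigma}Y_t$. Since $\mathbb E_t[Y_t]\le1-w_{t,1}$, we have $\mathbb E[Y]\le Q$.

In round $t\in(n,2n]$, the lead falls by at most $\Delta(1+Y_t)$. Together with (3), this gives
$$D_{\sigma-1}\ge\Delta(k_\sigma-X_n-Y).$$
The definition of $\sigma$ now implies $k_\sigma\le2(X_n+Y)$.

The expected number of pulls of actions other than 1 during $(n,2n]$ is therefore at most
$$Q+\mathbb E[k_\sigma]\le3Q+2\mathbb E[X_n].$$
Relative to always playing action 1, each such pull gains $\Delta$, and no other pull gains anything. The claim follows from (3). $\square$

**Lemma 3.** *For a memoryless algorithm and every integer $1\le L\le T$,*
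$$\Delta\sum_{t=1}^L\sum_{k=0}^{t-1}f_t(k\Delta/2)\le8LB.$$

*Proof.* Fix $0\le m<L$. Consider the instance in which action 1 has loss $-\Delta/4$ in every round after $m$, and all other losses are zero. For $t>m$, the lead is non-negative and $\mathbb E[D_{t-1}]\le(t-1-m)\Delta/4$. By Markov's inequality, $D_{t-1}\le(t-1-m)\Delta/2$ with probability at least $1/2$. Since $f_t$ is non-increasing,
$$B\ge\frac\Delta4\sum_{t>m}\mathbb E[f_t(D_{t-1})]\ge\frac\Delta8\sum_{t=m+1}^Lf_t\big((t-1-m)\Delta/2\big).$$
Sum over $m$. $\square$

**Proof of Theorem 2.** For (a), fix $N\le T/8$. For each $n\in(2N,4N]$, Lemma 2 applies with
$$Q=Q_n:=\sum_{t=n+1}^{2n}f_t\big((2n+1-t)\Delta/2\big).$$
The map $(n,t)\mapsto(t,k)=(t,\,2n+1-t)$ is injective, and its values satisfy $1\le k<t\le8N$. Lemma 3 with $L=8N$ gives $\Delta\sum_nQ_n\le64NB$. There are $2N$ values of $n$, so one of them has $\Delta Q_n\le32B$. For that value, $G_n\le4S+96B\le100B$.

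For (b), note that $t\ge\Delta k_t/2$, so we may take $q_t=2\Gamma/(\Delta k_t)$. Then
$$3\Delta Q\le6\Gamma(1+\log n)\le12\Gamma\log T.\qquad\square$$

### C.2 Proof of Theorem 3

Write $h=h(M)$ and $N=\lfloor T/8\rfloor\ge T/16$. We may assume that $h<\theta$ and $B<Nh/276$, since otherwise the bound is immediate.

Fix any $\Delta\in[h,\theta]$ and let $E=\{X_N\le N/2\}$. By (3) and Markov's inequality, $9N\Delta\,\mathbb P(E^c)\le36S$. By Theorem 2(a), some $n\in(2N,4N]$ has $G_n\le100B$. For this $n$,
$$B+S+G_n+9N\Delta\,\mathbb P(E^c)\le138B<Nh/2.$$
Lemma 1 shows that (2) fails. On $E$, we have $D_{t-1}\ge N\Delta/2$ throughout $W$. Therefore
$$\Delta\sum_{t\in W}f_t(N\Delta/2)>\frac{(K-1)M}{18}.$$

Put $\bar f=\frac1N\sum_{t\in W}f_t$, which does not depend on $\Delta$. Substituting $D=N\Delta/2$ yields
$$\bar f(D)\ge\frac{(K-1)M}{36D}\qquad\text{for all }D\in[Nh/2,\ N\theta/2].\tag{4}$$
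On the other hand, monotonicity and Lemma 3, with $\Delta=\theta$ and $L=2N$, give
$$\int_0^{N\theta/2}\bar f(D)\,dD\le\frac{\theta}{2N}\sum_{t\in W}\sum_{k=0}^{N-1}f_t(k\theta/2)\le8B.$$
Integrating (4) proves the first claim. For the second, take $M^{1+v}=T/(K\log(T/K))$. $\square$

### C.3 Proof of Corollary 2

Constants in this proof may depend on $K$ and $\alpha$. We first show that both algorithms satisfy $\mathbb E[1-w_{t,1}]=O(1/t)$ on $\mathsf{Sto}$, for a suitable constant $\Delta$.

Both use symmetric regularizers, so $w_{t,1}\ge1/K$ on $\mathsf{Sto}$. We choose $\Delta$ so that no loss of action 1 is trimmed. By the Azuma–Hoeffding inequality,
$$D_{t-1}\ge\Delta(t-1)/(2K)\quad\text{except with probability }e^{-\Omega(t)}.\tag{5}$$

**HTINF.** This algorithm uses $\psi_t(x)=-\alpha t^{1/\alpha}\sum_ix_i^{1/\alpha}$ and trims at $c_\alpha(tw_{t,i})^{1/\alpha}$, for a constant $c_\alpha>0$. It is memoryless, and we may take $\theta=\Delta=\min\{1,c_\alpha/K\}$. For $j\ne1$, optimality gives
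$$w_{t,j}\le(t^{1/\alpha}/D_{t-1})^{\alpha/(\alpha-1)},$$
which is $O(1/t)$ under (5).

**uniINF.** This algorithm uses $\psi_t(x)=-\lambda_t\sum_i\log x_i$ with $\lambda_1=4$ and non-decreasing $\lambda_t$. It trims at $\lambda_t/(4(1-w_{t,i}))\ge1$, and its update satisfies
$$\lambda_{t+1}^2\le\lambda_t^2+\ell_{t,a_t}^2(1-w_{t,a_t})^2/(K\log T).$$
Take $\theta=\Delta=1/2$. By Remark 2, it is $\Gamma$-following with $\Gamma=K\sqrt{16+T}$.

On $\mathsf{Sto}$, the weight $\lambda_t$ changes only when action 1 is pulled. After $k\ge1$ such pulls, $1-w_{t,1}\le K\lambda_t/(k\Delta)$. The next pull thus multiplies $\lambda_t^2$ by at most $1+K/k^2$. Hence $\lambda_t^2\le17e^{2K}$, and $w_{t,j}\le\lambda_t/D_{t-1}=O(1/t)$ under (5).

**Conclusion.** For both algorithms, the regret on $\mathsf{Sto}$ during $(N,2N]$ is bounded by a constant. So (2) holds with $N=\lfloor T/8\rfloor$, the sure event $E$, and a constant $M$ satisfying $h(M)\le\Delta$. Lemma 1 and Theorem 2 give
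$$102B+O(\sqrt T\log T)\ge Nh(M)/2=\Omega(T).\qquad\square$$

## D Omitted Details in Section 5

### D.1 Proof of Theorem 4

The choice of $p$ gives $\mathbb E|\ell_{t,i}|^p\le3$ and $h(x)\le2x^{1-p}$. We use the notation and elementary bound
$$V_t:=t^{-\gamma}\sum_{i\ne i^*}w_{t,i}^\beta,\qquad w_{t,i}M_{t,i}^{1-p}\le t^{-\gamma}w_{t,i}^\beta.\tag{6}$$

**Step 1: Decomposition.** Let $y=(1-K/T)e_{i^*}+\mathbf 1/T$, let $\widetilde L_t=\sum_{s\le t}\widetilde\ell_s$, and let $\Phi_t(L)=\min_{x\in\Omega}\langle x,L\rangle+\psi_t(x)$. Writing $\mathcal D_t$ for the Bregman divergence of $\psi_t$, define
$$\mathrm{stab}_t=\sup_{x\in\Omega}\ \langle w_t-x,\widetilde\ell_t\rangle-\mathcal D_t(x,w_t).$$
The optimality of $w_t$ gives
$$\Phi_t(\widetilde L_t)\ge\Phi_{t-1}(\widetilde L_{t-1})+(\psi_t-\psi_{t-1})(w_t)+\langle w_t,\widetilde\ell_t\rangle-\mathrm{stab}_t.$$
We have $\Phi_0(0)=0$ and $\psi_T(y)\le12KM\log(T/K)$. Telescoping and using $t^\beta-(t-1)^\beta\le t^{-\gamma}$, we obtain
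$$\sum_t\langle w_t-y,\widetilde\ell_t\rangle\le12KM\log\frac TK+\frac{12}{\beta\gamma}\sum_tV_t+\sum_t\mathrm{stab}_t.\tag{7}$$

**Step 2: Stability.** Adding a multiple of $\mathbf 1$ to $\widetilde\ell_t$ does not change $\mathrm{stab}_t$. We therefore replace $\widetilde\ell_t$ by $z=d-\chi b_t$, where
$$d=\begin{cases}\widehat\ell_t&\text{if }w_{t,a_t}\le1/2,\\ \widehat\ell_t-\widehat\ell_{t,a_t}\mathbf 1&\text{otherwise.}\end{cases}$$
For all $i,j$, we have $w_{t,i}M_{t,j}\le M_{t,i}$ and $b_{t,i}\le1$. It follows that $w_{t,i}|z_i|\le3M_{t,i}$.

The second derivative of $\psi_t$ in coordinate $i$ is $12(M+(tx_i)^\beta)/x_i^2$. For $x_i\le2w_{t,i}$, it is at least $H_i:=3M_{t,i}/w_{t,i}^2$. Since $|z_i|\le H_iw_{t,i}$, the $i$-th summand in the definition of $\mathrm{stab}_t$ is non-increasing for $x_i\ge2w_{t,i}$. Maximizing each coordinate separately gives
$$\mathrm{stab}_t\le\sum_i\frac{z_i^2}{2H_i}\le\frac13\sum_i\frac{w_{t,i}^2(d_i^2+b_{t,i}^2)}{M_{t,i}}.$$

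Let $J=\{i:w_{t,i}\le1/2\}$. The trimmed loss of action $i$ has second moment at most $3M_{t,i}^{2-p}$. We bound three contributions to the conditional mean of the last sum.

- Draws $a_t\in J$ contribute at most $3\sum_{i\in J}w_{t,i}M_{t,i}^{1-p}$ through $d$.
- There is at most one action $j\notin J$. Drawing it contributes at most $12\sum_{i\in J}w_{t,i}^2M_{t,j}^{2-p}/M_{t,i}\le12\sum_{i\in J}w_{t,i}M_{t,i}^{1-p}$ through $d$.
- The bonuses contribute at most $4\sum_iw_{t,i}^2M_{t,i}^{-p}\le4/t$.

If $i^*\in J$, then $w_{t,i^*}^\beta\le(1-w_{t,i^*})^\beta\le\sum_{i\ne i^*}w_{t,i}^\beta$. Thus (6) gives $\mathbb E_t[\mathrm{stab}_t]\le10V_t+2/t$.

**Step 3: Bias.** Put $\delta_{t,i}=\mu_{t,i}-\mathbb E_t[\widetilde\ell_{t,i}]$. By (1),
$$-(1-\chi)h(M)\le\delta_{t,i}\le2b_{t,i}.$$
Using (6), we get
$$\langle w_t-e_{i^*},\delta_t\rangle\le4V_t+(1-\chi)h(M)(1-w_{t,i^*}).$$
Since $|\mathbb E_t[\widetilde\ell_{t,i}]|\le2$, replacing $y$ by $e_{i^*}$ in (7) costs at most $4K$ in expectation. Also $\log T\le K\log(eT/K)$. Hence, for a constant $c$ depending only on $p$,
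$$\mathbb E[R_T]\le cKM\log\frac{eT}K+c\sum_t\mathbb E[V_t]+(1-\chi)h(M)\sum_t\mathbb E[1-w_{t,i^*}].\tag{8}$$

**Step 4: The two regimes.** The inequality $V_t\le K^\gamma t^{-\gamma}$ gives the adversarial bound.

In the stochastic regime, $\mathbb E[R_T]=\sum_{t,i}\Delta_i\mathbb E[w_{t,i}]$. The last term of (8) is therefore at most $\mathbb E[R_T]/2$. Young's inequality gives
$$c\,t^{-\gamma}w^\beta\le\Delta_iw/4+O\big(\Delta_i^{-\beta/\gamma}/t\big).$$
Since $\beta/\gamma=1/(p-1)$, summing and rearranging proves the stochastic bound.

**Step 5: Class membership.** The estimates $\widehat\ell_t$ are $1$-trimmed, and for $\chi=0$ Remark 1 applies. For either value of $\chi$, optimality gives
$$\widetilde L_{t-1,j}-\widetilde L_{t-1,i}\le\frac{12M}{w_{t,j}}+\frac{12}\gamma t^\beta w_{t,j}^{-\gamma}.$$
Every coordinate of $\widehat L_{t-1}-\widetilde L_{t-1}$ lies in $[0,\chi Th(M)]$. If action $i$ leads by $D$ in $\widehat L_{t-1}$, multiplying by $w_{t,j}$ and summing over $j\ne i$ yields
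$$D(1-w_{t,i})\le12KM+\frac{12}\gamma K^\gamma T^\beta+\chi Th(M).\qquad\square$$

### D.2 Proof of Theorem 5

Let $y=(1-1/T)e_{i^*}+\mathbf 1/(KT)$ and $\zeta_t=1-\|w_t\|_2^2$. Fix an epoch with parameter $M$, and put $\eta=1/(160M)$. Let $\rho$ be the value of $\rho_{i^*}$ at the start of its last round. Then $1/w_{t,i^*}\le\rho$ throughout the epoch.

**Step 1: The negative term.** We follow Lemma 2 of Cheng et al. (2024). Each increase more than doubles $\rho_i$, which stays in $[2K,2KT]$. There are thus at most $\log_2T$ increases per action, and $\eta_i\le5\eta$.

Let $\ell'_t$ be the trimmed observed loss. Replacing $\widehat\ell_t$ by $z_t=\widehat\ell_t-\ell'_t\mathbf 1$ leaves the update unchanged. We have $w_{t,i}z_{t,i}=\ell'_t(\mathbb I\{a_t=i\}-w_{t,i})$, so $|\eta_iw_{t,i}z_{t,i}|\le1/2$.

Write $\mathcal D_t(x,x')=\sum_ig(x_i/x'_i)/\eta_i$, with the learning rates of round $t$. The mirror descent inequality and the bound $g(1+x)\le x^2$ for $x\ge-1/2$ give
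$$\langle w_t-y,\widehat\ell_t\rangle\le\mathcal D_t(y,w_t)-\mathcal D_t(y,w_{t+1})+s_t,\qquad s_t:=5\eta(\ell'_t)^2\|e_{a_t}-w_t\|_2^2.$$
Here $w_{t+1}$ is the iterate before any restart.

Sum this over the epoch. The initial divergence is at most $K\log T/\eta$, and each increase of a learning rate contributes a non-positive term. Since $g(x)\ge x/2-1$, the last increase for $i^*$ before the final round contributes at most
$$-\frac{g(y_{i^*}\rho/2)}{5\eta\log T}\le\frac{K-\rho/8}{5\eta\log T}.$$
If there is no such increase, then $\rho=2K$ and the right-hand side is non-negative. In both cases,
$$\sum_{t\in\text{epoch}}\langle w_t-y,\widehat\ell_t\rangle\le192KM\log T-\frac{4M\rho}{\log T}+\sum_{t\in\text{epoch}}s_t.\tag{9}$$

**Step 2: Cancelling the bias.** We have $\mathbb E_t[s_t]\le M^{-v}\zeta_t$. By (1), the trimming bias satisfies
$$\langle w_t-e_{i^*},\ \mu_t-\mathbb E_t[\widehat\ell_t]\rangle\le2M^{-v}(1-w_{t,i^*})\le2M^{-v}\rho\,\zeta_t,$$
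where the last step uses $w_{t,i^*}(1-w_{t,i^*})\le\zeta_t$.

If $M^p<T/K$, then $\sum_{t\in\text{epoch}}\zeta_t\le M^p/\log T+1\le2M^p/\log T$. The total bias is at most $4M\rho/\log T$, which cancels against (9). The conditional means of $s_t$ sum to at most $2M$.

If $M^p\ge T/K$, the bias and these conditional means together total at most $3TM^{-v}\le3KM$.

Let $\overline M$ be the last parameter used. Summing over epochs, taking expectations and replacing $y$ by $e_{i^*}$ gives
$$\mathbb E[R_T]\le2+400K\log T\cdot\mathbb E[\overline M].\tag{10}$$

**Step 3: The two regimes.** We always have $\overline M\le(\log T)^{1/p}+2(T/K)^{1/p}$, which proves the adversarial bound.

If any restart occurs, then $(\overline M/2)^p\le\log T\sum_t\zeta_t$. Also $\zeta_t\le2(1-w_{t,i^*})$. In the stochastic regime, Jensen's inequality therefore gives
$$\mathbb E[\overline M]\le(\log T)^{1/p}\Big(1+2\big(2\mathbb E[R_T]/\Delta_{\min}\big)^{1/p}\Big).$$
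Substituting into (10), using $\Delta_{\min}\le2$, and solving for $\mathbb E[R_T]$ yields
$$\mathbb E[R_T]=O\Big(\big(K\log^{1+1/p}T\big)^{p/v}\Delta_{\min}^{-1/v}\Big),$$
which is the stated bound. $\square$
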